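# Sampled-Data Feedback Equilibrium Seeking without a Contraction Margin: Stability and Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback equilibrium seeking runs an equilibrium algorithm in closed loop with a stable plant. Small-gain tuning rules slow the algorithm down in proportion to its contraction margin $1-c$, which is seldom known and may be arbitrarily small. This paper shows that the margin is irrelevant when the algorithm is nonexpansive in a polyhedral norm, as best response is in a diagonally dominant game. For $N$ players with scalar actions, the loop approaches the set of equilibria for every $c\le1$ if the relaxation parameter is below $1/(1+(4N+1)G)$, where $G$ is the transient gain of the sampled plant. For $c<1$, it is also exponentially input-to-state stable. This threshold is asymptotically optimal within a factor $2\pi$, and no margin-free threshold exists for two players with planar actions. The proof uses a new storage function, built from a continuum of queues, which plays the role that the cost plays in gradient descent.

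## I. Introduction

Self-interested agents who share a physical system often have no dynamic model of it. In feedback equilibrium seeking (FES), introduced by Belgioioso et al. [1], they iterate an equilibrium algorithm and replace the steady-state response of the plant with sampled measurements. Each update excites a transient that corrupts later measurements. The updates are therefore damped by a relaxation parameter $\varepsilon$ and spaced by a sampling period $\tau$.

For an algorithm with linear rate $c$, the bound on $\varepsilon$ in [1] is proportional to $1-c$. The analysis is extended in [2] to locally and sublinearly convergent algorithms, with practical stability in general and input-to-state stability (ISS) under an additional small-gain condition. The recent operator-theoretic thresholds in [3] are again proportional to the contraction margin. Timescale separation is avoided altogether in [4], under a dominance condition that limits the strength of the coupling.

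For gradient flows the margin does not enter, because the cost serves as a storage function [5]. A general game has no such potential. A threshold that does not involve the slow contraction rate is stated for arbitrary norms, in continuous time, in the arXiv version of [6, Th. 4.9]. Section V-C shows, however, that no threshold of this form guarantees convergence in a Euclidean norm.

The relaxed update is an inexact Krasnosel'skiĭ–Mann iteration. In a general normed space, the residual bounds of [7], [8] let an error persist for $k$ steps with weight of order $k^{-1/2}$. These weights are not summable, so they give no finite gain at $c=1$. The maximum norm is known to be more rigid. The eigenvalues of an $N\times N$ stochastic matrix approach $1$ only within a sector that depends on $N$ [9], and periodic orbits of nonexpansive maps have bounded periods [10]. These facts do not quantify robustness to a plant in the loop.

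The algorithm that [1] uses for games is best response, which naturally contracts in a block maximum norm [11]. This suggests a question: *can best-response FES be tuned without knowing how contractive the game is?* We make three contributions.

1. We prove a dissipation inequality for the relaxed iteration of any map that is nonexpansive in a norm with $p$ pairs of facets. The $\ell_2$-gain from errors to residuals is at most $(4p+1)/(1-\varepsilon)$.
2. We deduce convergence, ISS and an explicit tracking bound under a condition that does not contain $c$. Each player may choose its own relaxation below the threshold.
3. We show that the dependence on the number of players is optimal up to a constant, and that the result fails for Euclidean norms.

The storage function is assembled from Lindley's queueing recursion [12] and used in the sense of Willems [13]. To our knowledge, the construction and the resulting gain bound are new.

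*Notation:* The input space carries a polyhedral norm
$$\|u\|=\max_{1\le i\le p}|\varphi_i(u)|, \tag{1}$$
where the $\varphi_i$ are linear. A weighted maximum norm on $\mathbb R^N$ has $p=N$. All other spaces carry arbitrary norms. For a sequence $a$ of numbers or vectors, $|a|_K=(\sum_{k=0}^{K-1}\|a^k\|^2)^{1/2}$ and $\operatorname{rms}(a)=\limsup_{K\to\infty}|a|_K/\sqrt K$. We write $s_+=\max\{s,0\}$.

## II. Problem Setting

The plant is
$$\dot x=f(x,u,w),\qquad y=g(x,w). \tag{2}$$
The input lies in a compact convex set $\mathcal U$. The disturbance $w$ is unmeasured and Lipschitz in time, and $z=\operatorname{ess\,sup}\|\dot w\|$.

**Assumption 1.**

(i) $f$ is locally Lipschitz, and $g$ is $\ell_g$-Lipschitz in $x$.

(ii) There is a steady-state map $x_{ss}(u,w)$, which is $\ell_x$-Lipschitz in $u$.

(iii) There are $M\ge1$, $\lambda>0$ and a $\mathcal K$-function $\sigma$ such that, whenever $u$ is constant on $[s,t]$,
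$$\|x(t)-x_{ss}(u,w(t))\|\le Me^{-\lambda(t-s)}\|x(s)-x_{ss}(u,w(s))\|+\sigma(z). \tag{3}$$

**Remark 1.** The Lyapunov hypothesis [1, Ass. 2] implies (3) with $M=\sqrt{\alpha_2/\alpha_1}$, $\lambda=\mu/2$ and $\sigma=\sqrt{\sigma_c/(\mu\alpha_1)}$.

Let $h(u,w)=g(x_{ss}(u,w),w)$. The goal is to steer the input to the set $\mathcal U^*(w)$ of solutions of an equilibrium problem posed along $y=h(u,w)$.

### A. Diagonally Dominant Games

Let player $i\in\{1,\dots,N\}$ choose $u_i$ in a compact interval, and let $\bar J_i(u,w)$ be its twice continuously differentiable steady-state cost. Suppose that $\partial^2_{ii}\bar J_i>0$ and that, for some weights $s_i>0$ and some $c\le1$,
$$\sum_{j\ne i}s_j\,|\partial^2_{ij}\bar J_i|\le c\,s_i\,\partial^2_{ii}\bar J_i\qquad\text{for all } i. \tag{4}$$
Here $\mathcal U^*(w)$ is the set of Nash equilibria. For $c=1$ it need not be a singleton.

## III. Control Strategy

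An algorithm is a map $T(u,y)$ with values in $\mathcal U$, such that the fixed points of $\tilde T(u,w):=T(u,h(u,w))$ form $\mathcal U^*(w)$.

**Assumption 2.** $T$ is $\ell_T$-Lipschitz in $y$. Moreover, for some $c\in[0,1]$ and $\ell_w\ge0$,
$$\|\tilde T(u,w)-\tilde T(u',w')\|\le c\|u-u'\|+\ell_w\|w-w'\|. \tag{5}$$

We take $\ell_T,\ell_g,\ell_x>0$. By Brouwer's theorem, $\mathcal U^*(w)$ is nonempty. If $c<1$, it is a single point $u^*(w)$, and $u^*$ is $\ell_w/(1-c)$-Lipschitz.

We use the controller of [1] without modification. With $t^k=k\tau$, it holds $u(t)=u^k$ on $[t^k,t^{k+1})$ and updates
$$u^{k+1}=u^k+\varepsilon r^k,\qquad r^k=T(u^k,y(t^{k+1}))-u^k. \tag{6}$$
We assume that $\tau>\lambda^{-1}\log M$, which is the dwell-time condition of [1], and define
$$q=Me^{-\lambda\tau}<1,\qquad L=\ell_T\ell_g\ell_x,\qquad G=\frac{Lq}{1-q}.$$

**Remark 2.** Unlike [1, Ass. 5], condition (5) compares arbitrary pairs of points, uses a polyhedral norm, and allows $c=1$. In our notation, the two-by-two comparison argument of [1] gives the stability condition
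$$2\varepsilon G<1-c. \tag{7}$$

### A. Best Responses

Consider the game of Section II-A. Where it is not saturated, the best response of player $i$ has partial derivatives $-\partial^2_{ij}\bar J_i/\partial^2_{ii}\bar J_i$. By (4), the best-response map is therefore $c$-Lipschitz in the norm $\max_i|u_i|/s_i$; see also [11]. Projected pseudo-gradient play is nonexpansive in the same norm if player $i$ uses a step size of at most $1/\sup\partial^2_{ii}\bar J_i$. In both cases $p=N$.

## IV. Stability and Tracking Analysis

Define
$$S_k=\tilde T(\cdot,w(t^{k+1})),\qquad \delta_k=\ell_T\ell_g\|x(t^{k+1})-x_{ss}(u^k,w(t^{k+1}))\|,$$
and let $\delta_{-1}=\ell_T\ell_g\|x(0)-x_{ss}(u^0,w(0))\|$. The Lipschitz assumptions give
$$\|u^k+r^k-S_k(u^k)\|\le\delta_k. \tag{8}$$
The loop thus consists of two blocks. The plant turns residuals $r$ into errors $\delta$, and the algorithm turns errors into residuals. We bound the gain of each block, starting with the plant.

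**Lemma 1.** *Under Assumptions 1 and 2, for every $K\geq1$,*
$$|\delta|_K\le\varepsilon G|r|_K+\frac{q\,\delta_{-1}+\ell_T\ell_g\sigma(z)\sqrt K}{1-q}. \tag{9}$$

*Proof.* See Appendix A.

The next lemma is the core of the paper. It does not involve the plant. Its parameter $\theta_0$ accounts for a moving equilibrium and is zero when the map is fixed.

**Lemma 2.** *Let $\varepsilon\in(0,1)$ and $\theta_0\ge0$, and let maps $S_k:\mathcal U\to\mathcal U$ satisfy*
$$\|S_k(u)-S_j(u')\|\le\max\{\|u-u'\|,\ \varepsilon\theta_0|k-j|\} \tag{10}$$
*for all $j,k\geq0$. Let $u^k\in\mathcal U$ obey $u^{k+1}=u^k+\varepsilon r^k$ and (8), with arbitrary $\delta_k\geq0$. Let $R$ be the distance from $u^0$ to the fixed points of $S_0$, and put $\hat r^k=(\|r^k\|-\theta_0)_+$.*

*Then there are numbers $\Phi^k\ge0$, with $\Phi^0\le16R^2$, such that*
$$\Phi^{k+1}-\Phi^k\le\varepsilon\Big[-\frac{1-\varepsilon}{2p}(\hat r^k)^2+2\delta_k\hat r^k+\frac12\delta_k^2\Big]. \tag{11}$$
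*Consequently, for every $K$,*
$$|r|_K\le\Gamma|\delta|_K+\theta_0\sqrt K+R\sqrt{8\Gamma/\varepsilon},\qquad \Gamma:=\frac{4p+1}{1-\varepsilon}. \tag{12}$$

*Proof.* See Appendix B.

**Remark 3.** The idea is as follows. Feed the velocity of each signed coordinate into a queue that is served at rate $\theta$. Nonexpansiveness prevents the longest queue from growing, except through the errors. That queue can keep its length only if some coordinate moves at a speed close to $\theta$. At any instant there are at most $p$ positive speeds, so for most $\theta$ the longest queue drains. The storage $\Phi$ is its length integrated over $\theta$.

The loop gain $\kappa:=\varepsilon G\Gamma$ is smaller than one exactly when
$$0<\varepsilon<\bar\varepsilon(\tau):=\frac1{1+(4p+1)G}. \tag{13}$$
We first treat constant disturbances.

**Theorem 1.** *Let Assumptions 1 and 2 hold with any $c\le1$, let $w$ be constant, and let (13) hold. Then, from every initial condition,*
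$$\operatorname{dist}(u(t),\mathcal U^*(w))\to0,\qquad x(t)-x_{ss}(u(t),w)\to0.$$
*Moreover,*
$$\Big(\sum_{k\ge0}\|r^k\|^2\Big)^{1/2}\le\frac1{1-\kappa}\Big(\sqrt{\frac{8\Gamma}\varepsilon}\,\operatorname{dist}(u^0,\mathcal U^*(w))+\frac{q\Gamma}{1-q}\delta_{-1}\Big). \tag{14}$$

*Proof.* See Appendix C.

Neither (13) nor (14) contains $c$. Any positive margin upgrades the conclusion to ISS, with the same tuning.

**Theorem 2.** *Let Assumptions 1 and 2 hold with any $c<1$, and let (13) hold. Define*
$$E(t)=\|x(t)-x_{ss}(u(t),w(t))\|+\|u(t)-u^*(w(t))\|.$$
*There are $C,\beta>0$, independent of the initial condition and of $w$, such that*
$$E(t)\le C\big(e^{-\beta t}E(0)+z+\sigma(z)\big)\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix D.

The constants $C$ and $\beta$ depend on $c$. The mean-square tracking error has an explicit bound.

**Corollary 1.** *Under the hypotheses of Theorem 2,*
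$$\operatorname{rms}\big(u^k-u^*(w(t^{k+1}))\big)\le\frac1{(1-\kappa)(1-c)}\Big(\frac{\ell_w\tau z}{\varepsilon(1-c)}+\frac{\ell_T\ell_g\sigma(z)}{1-q}\Big). \tag{15}$$

*Proof.* See Appendix D.

For $q=0$ and $\sigma=0$, (15) is the usual tracking bound for a static plant. Feedback through the transients costs only the factor $1/(1-\kappa)$.

Since the margin is irrelevant, the players need not agree on a common relaxation. A rule such as (7) cannot allow this, because a single slow player makes the margin of the joint iteration arbitrarily small.

**Corollary 2.** *Let $\mathcal U$ be a box and (1) a weighted maximum norm. Theorems 1 and 2 remain valid if each player $i$ uses its own relaxation $\varepsilon_i\in(0,\bar\varepsilon(\tau))$. In (14), $\varepsilon=\max_i\varepsilon_i$, and the $i$-th component of $r^k$ is scaled by $\varepsilon_i/\varepsilon$.*

*Proof.* See Appendix E.

The result also has a continuous-time form.

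**Corollary 3.** *Let Assumptions 1 and 2 hold with $M=1$ and $c\le1$. Let $T$ be continuous and $w$ constant. If $0<\eta<\lambda/((4p+1)L)$, then along every solution of (2) with*
$$\dot u=\eta\,(T(u,y)-u), \tag{16}$$
*the input approaches $\mathcal U^*(w)$.*

*Proof.* See Appendix E.

## V. Examples

### A. A Swarm with a Stiff Connectivity Objective

Take the costs of the robotic example in [1], with the connectivity weight $0.25$ replaced by $\nu>0$. If $y_j$ is the position of robot $j$ and $\bar r_i$ is the target of robot $i$, the best response is
$$T_i(y)=\operatorname{proj}_{\mathcal U_i}\frac{\bar r_i+\nu\sum_{j\ne i}y_j}{1+\nu(N-1)}.$$
The sets $\mathcal U_i$ are rectangles. Hence Assumption 2 holds in the maximum norm with $p=2N$ and $c=\ell_T=\nu(N-1)/(1+\nu(N-1))$.

Let $N=4$, and suppose that the position loops satisfy Assumption 1 with $\ell_g=\ell_x=1$ and $q=1/2$. Condition (7) requires $\varepsilon<1/(6\nu)$, whereas (13) allows $\varepsilon=1/34$ for every $\nu$. The former is better for weak coupling. Only the latter remains usable as $\nu\to\infty$.

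### B. A Ring Game

The next two examples use the linear plant and the algorithm
$$\dot x=-\lambda(x-u),\quad y=x,\qquad T(u,y)=\operatorname{proj}_{\mathcal U}\big(c\,\Pi u+L\,J(y-u)\big), \tag{17}$$
where $\Pi$ and $J$ are isometries. Then $M=\ell_x=\ell_g=1$, $\ell_T=L$ and $\tilde T=c\Pi$. In both examples $T_i$ does not depend on $u_i$ or $y_i$. It is therefore the best response of a player whose cost is the squared distance from its action to the $i$-th component of $c\Pi u+LJ(y-u)$.

For the ring game, let $N$ be even, let $\mathcal U=[-1,1]^N$, and use the maximum norm. Set
$$\Pi u=(-u_N,u_1,\dots,u_{N-1}),\qquad J=\Pi^{N/2},\qquad c=1-(\pi/N)^3.$$

**Theorem 3.** *Fix $L,\lambda,\tau>0$ and $A>\pi/2$. For all sufficiently large even $N$, the equilibrium of the ring game under (6) is unstable for every $\varepsilon\in[A/(NG),1]$.*

*Proof.* See Appendix F.

Fix $L$ and $q$. Let $\varepsilon^*(N)$ be the largest threshold below which all $N$-player loops with $c<1$ in the maximum norm are stable. Odd $N$ is handled by adding an inactive player. Theorems 2 and 3 give
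$$\frac14\le\liminf_{N\to\infty}NG\,\varepsilon^*(N)\le\limsup_{N\to\infty}NG\,\varepsilon^*(N)\le\frac\pi2.$$

### C. Two Players with Planar Actions

Let $u_1,u_2$ range over the unit disc of $\mathbb C$, with the norm $\max\{|u_1|,|u_2|\}$, which is not polyhedral. In (17), set
$$\Pi u=e^{\mathrm i\omega}(u_2,u_1),\qquad Ju=\mathrm i\,(u_2,u_1),\qquad c=1-\omega^3.$$
The map $\tilde T$ is also a contraction in the Euclidean norm, as required in [1].

**Proposition 1.** *For all $L,\lambda,\tau>0$ and $\varepsilon\in(0,1]$, this loop is unstable when $\omega>0$ is sufficiently small. The same holds for the controller (16) with any $\eta>0$.*

*Proof.* See Appendix F.

Thus one tuning serves all diagonally dominant games with $N$ scalar actions and a given $L$. No tuning serves all contractive games with two planar actions.

## VI. Conclusion

For algorithms that are nonexpansive in a polyhedral norm, the timescale separation that FES needs can be bounded by the number of facets alone, whatever the contraction rate. For best-response play with scalar actions, it is of the order of the number of players.

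Three questions remain open. The exact constant lies between $1/4$ and $\pi/2$. For $c=1$, we have shown convergence to the set of equilibria, but not to a single point. Finally, the $\ell_1$ norm has exponentially many facets, and we do not know whether it admits a threshold that is polynomial in the dimension.

## Appendix

### A. Proof of Lemma 1

At time $t^k$, $k\ge1$, the steady state jumps by at most $\ell_x\varepsilon\|r^{k-1}\|$. Applying (3) on $[t^k,t^{k+1}]$ gives
$$\delta_k\le q\,\delta_{k-1}+qL\varepsilon\|r^{k-1}\|+\ell_T\ell_g\sigma(z).$$
For $k=0$, the same inequality holds without the middle term. By Minkowski's inequality,
$$|\delta|_K\le q|\delta|_K+q\,\delta_{-1}+qL\varepsilon|r|_K+\ell_T\ell_g\sigma(z)\sqrt K,$$
which is (9). ∎

### B. Proof of Lemma 2

*Step 1: Extension to negative times.* Let $\bar u$ be a fixed point of $S_0$ with $\|u^0-\bar u\|=R$, and let $m=\lceil1/\varepsilon\rceil$. Put $S_k=S_0$ for $k<0$. Put $u^k=\bar u$ for $k\le-m$, and interpolate linearly between $u^{-m}$ and $u^0$. Define $r^k=(u^{k+1}-u^k)/\varepsilon$.

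For $-m\le k<0$, we have $\|r^k\|\le R$ and $\|u^k-S_0(u^k)\|\le2R$. Hence (8) holds for these $k$ with $\delta_k=3R$, and for $k<-m$ with $\delta_k=0$. Writing $v^k=u^k+r^k$, we obtain from (8) and (10), for all integers $j<k$,
$$\|v^k-v^j\|\le D_{jk}+\delta_j+\delta_k,\qquad D_{jk}:=\max\{\|u^k-u^j\|,\ \varepsilon\theta_0(k-j)\}. \tag{18}$$

*Step 2: The queues.* Let $\varphi_{-i}=-\varphi_i$. For $i\in\{\pm1,\dots,\pm p\}$, set $b_i^k=\varphi_i(r^k)$. Add one more index by setting $b_0^k=\theta_0$. Then
$$D_{jk}=\max_i\ \varepsilon\sum_{l=j}^{k-1}b_i^l. \tag{19}$$
For $\theta>\theta_0$, define
$$Q_i^k(\theta)=\max_{j\le k}\ \varepsilon\sum_{l=j}^{k-1}(b_i^l+\delta_l-\theta),\qquad Q^k=\max_iQ_i^k,\qquad \Phi^k=\int_{\theta_0}^\infty Q^k(\theta)\,d\theta.$$
The summands are negative for $l<-m$, so the maxima are attained. The choice $j=k$ shows that $Q_i^k\geq0$. Each $Q^k$ is bounded and vanishes for large $\theta$, so $\Phi^k$ is finite.

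In particular, $Q^0(\theta)\le m\varepsilon\,(4R+\theta_0-\theta)_+$. Since $m\varepsilon<2$, this gives $\Phi^0\le16R^2$. The definition also yields Lindley's recursion
$$Q_i^{k+1}=\big(Q_i^k+\varepsilon(b_i^k+\delta_k-\theta)\big)_+. \tag{20}$$

*Step 3: Use of nonexpansiveness.* We claim that, whenever $Q_i^{k+1}>0$,
$$Q_i^{k+1}\le(1-\varepsilon)Q_i^k+\varepsilon Q^k+2\varepsilon\delta_k. \tag{21}$$
For $i=0$, this follows from (20), since $\theta>\theta_0$ and $Q_0^k\le Q^k$.

For $i\ne0$, the maximum defining $Q_i^{k+1}$ is attained at a starting index $j+1\le k$. Put $H=\varepsilon\sum_{l=j}^{k-1}(\delta_l-\theta)$. Then
$$Q_i^{k+1}=\varphi_i(u^{k+1}-u^{j+1})+H+\varepsilon(\delta_k-\delta_j).$$
Since $u^{k+1}-u^{j+1}=(1-\varepsilon)(u^k-u^j)+\varepsilon(v^k-v^j)$, inequality (18) gives
$$Q_i^{k+1}\le(1-\varepsilon)\big[\varphi_i(u^k-u^j)+H\big]+\varepsilon\big[D_{jk}+H\big]+2\varepsilon\delta_k.$$
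The past error $\delta_j$ has cancelled, which is the reason for feeding the errors into the queues. The first bracket is at most $Q_i^k$. By (19), the second is at most $Q^k$. This proves (21).

*Step 4: Decrease at one service rate.* Fix $k$, and drop it from $b_i$, $\delta$ and $\hat r$. Let $B=\max_ib_i=\theta_0+\hat r$ and $\Delta(\theta)=Q^{k+1}(\theta)-Q^k(\theta)$. If $\theta\ge B+\delta$, then (20) gives $\Delta(\theta)\le0$.

If $\theta_0<\theta<B+\delta$, then (20) gives $Q^{k+1}>0$. Choose $i$ with $Q_i^{k+1}=Q^{k+1}$, and put $a=b_i+\delta-\theta$. Then $Q_i^k=Q^{k+1}-\varepsilon a$. Inserting this into $Q_i^k\le Q^k$ and into (21) gives, respectively,
$$\Delta(\theta)\le\varepsilon a,\qquad \Delta(\theta)\le2\delta-(1-\varepsilon)a.$$
Define
$$\rho(s)=\max\{\varepsilon s,\,-(1-\varepsilon)s\},\qquad \psi(s)=\min_i\rho(s-b_i).$$
Since $2\delta-a=\theta+\delta-b_i$, the two bounds combine into
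$$\Delta(\theta)\le2\varepsilon\delta-\rho(\theta+\delta-b_i)\le2\varepsilon\delta-\psi(\theta+\delta). \tag{22}$$

*Step 5: Integration over the service rate.* At most $p$ of the numbers $b_i$ exceed $\theta_0$, because $b_{-i}=-b_i$ for $i\neq0$. Together with $b_0=\theta_0$, they divide $[\theta_0,B]$ into at most $p$ intervals.

On an interval of length $d$, the graph of $\psi$ is a triangle of height $\varepsilon(1-\varepsilon)d$. The lengths sum to $\hat r$, so the Cauchy–Schwarz inequality gives
$$\int_{\theta_0}^B\psi\ \ge\ \frac{\varepsilon(1-\varepsilon)}{2p}\,\hat r^2.$$
Moreover, $\psi(s)=\varepsilon(s-B)$ for $s\ge B$, and $\psi(s)\le\varepsilon(s-\theta_0)$ for $s\ge\theta_0$. Therefore
$$\int_{\theta_0+\delta}^{B+2\delta}\psi\ \ge\ \frac{\varepsilon(1-\varepsilon)}{2p}\,\hat r^2+2\varepsilon\delta^2-\frac12\varepsilon\delta^2.$$
Integrating (22) over $(\theta_0,B+\delta)$ yields
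$$\Phi^{k+1}-\Phi^k\le2\varepsilon\delta(\hat r+\delta)-\frac{\varepsilon(1-\varepsilon)}{2p}\,\hat r^2-\frac32\varepsilon\delta^2,$$
which is (11).

*Step 6: The gain.* Put $\alpha=(1-\varepsilon)/(2p)$, $X=|\hat r|_K$ and $Y=|\delta|_K$. Summing (11) over $0\le k<K$ gives
$$\alpha X^2\le2XY+\tfrac12Y^2+16R^2/\varepsilon.$$
Solving this quadratic inequality, we find
$$X\le\frac{1+\sqrt{1+\alpha/2}}{\alpha}\,Y+\frac{4R}{\sqrt{\alpha\varepsilon}}.$$
The coefficient of $Y$ is at most $2/\alpha+1/4\le\Gamma$, and $16/\alpha\le8\Gamma$. Since $|r|_K\le X+\theta_0\sqrt K$, inequality (12) follows. ∎

### C. Proof of Theorem 1

For constant $w$, we have $z=0$, and (10) holds with $\theta_0=0$. Substituting (9) into (12) gives
$$(1-\kappa)|r|_K\le R\sqrt{8\Gamma/\varepsilon}+\frac{q\Gamma}{1-q}\,\delta_{-1}$$
for all $K$, which is (14). By (9), $\delta$ is also square summable.

Hence (8) gives $\|u^k-\tilde T(u^k,w)\|\le\|r^k\|+\delta_k\to0$. Since $\mathcal U$ is compact and $\tilde T$ is continuous, every accumulation point of $u^k$ belongs to $\mathcal U^*(w)$. Finally, $\delta_k\to0$ and $r^k\to0$, so (3) gives $x(t)-x_{ss}(u(t),w)\to0$. ∎

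### D. Proofs of Theorem 2 and Corollary 1

Set $\theta_0=\ell_w\tau z/(\varepsilon(1-c))$. By (5),
$$\|S_k(u)-S_j(u')\|\le c\|u-u'\|+(1-c)\,\varepsilon\theta_0|k-j|.$$
The right side is a convex combination of the two terms in (10), so Lemma 2 applies.

Let $e_k=\|u^k-u^*(w(t^{k+1}))\|$. The equilibrium moves by at most $\varepsilon\theta_0$ in one period. Together with (8), this gives
$$(1-c)e_k\le\|r^k\|+\delta_k,\qquad e_{k+1}\le(1-\varepsilon(1-c))e_k+\varepsilon\delta_k+\varepsilon\theta_0. \tag{23}$$

*Theorem 2.* Write $E_k=E(t^k)$ and $b=z+\sigma(z)$. We have $R\le E_0+\varepsilon\theta_0$ and $\delta_{-1}\le\ell_T\ell_gE_0$. For $k\ge1$,
$$E_k\le\frac{\delta_{k-1}}{\ell_T\ell_g}+\ell_x\varepsilon\|r^{k-1}\|+e_k+\varepsilon\theta_0.$$
Since $\kappa<1$, inequalities (9), (12) and the first part of (23) provide a constant $C_1$, independent of $K$, such that
$$\Big(\sum_{k=0}^KE_k^2\Big)^{1/2}\le C_1\big(E_0+b\sqrt{K+1}\big). \tag{24}$$

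We finish with Datko's argument [14]. Fix an integer $K\ge4C_1^2$. By (24), some $k\in\{1,\dots,K\}$ satisfies $E_k\le E_0/2+2C_1b$. All intermediate values are bounded by the right side of (24).

The estimate (24) holds from any sampling instant, so the argument can be restarted at $k$. Iterating gives $E_k\le C_2(2^{-k/K}E_0+b)$ for all $k$ and some constant $C_2$. Inequality (3) and the Lipschitz continuity of $u^*$ extend this bound to all times.

*Corollary 1.* Put $s=\ell_T\ell_g\sigma(z)/(1-q)$. Dividing (9) and (12) by $\sqrt K$ and letting $K\to\infty$ gives
$$\operatorname{rms}(\delta)\le\varepsilon G\operatorname{rms}(r)+s,\qquad\operatorname{rms}(r)\le\Gamma\operatorname{rms}(\delta)+\theta_0.$$
These quantities are finite because $\mathcal U$ is bounded. Hence $\operatorname{rms}(\delta)\le(\varepsilon G\theta_0+s)/(1-\kappa)$. The second part of (23) and the inequality $\varepsilon G\le\kappa$ now give
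$$\operatorname{rms}(e)\le\frac{\operatorname{rms}(\delta)+\theta_0}{1-c}\le\frac{\theta_0+s}{(1-\kappa)(1-c)}.$$
∎

### E. Proofs of Corollaries 2 and 3

*Corollary 2.* Let $\varepsilon=\max_i\varepsilon_i$ and $D=\operatorname{diag}(\varepsilon_i/\varepsilon)$. The loop is (6) for the algorithm
$$T'(u,y)=(I-D)u+DT(u,y).$$
This algorithm takes values in the box $\mathcal U$ and has the same equilibria as $T$. A componentwise estimate shows that it satisfies Assumption 2 with the same $\ell_T$ and $\ell_w$, and with $c'=1-(1-c)\min_i\varepsilon_i/\varepsilon$. We have $c'\le1$, and $c'<1$ if $c<1$. Condition (13) is unchanged.

*Corollary 3.* Let $e(t)=\|x(t)-x_{ss}(u(t),w)\|$. Freezing the input over an interval of length $s$ changes the state by $o(s)$. Thus (3) with $M=1$ gives the Dini inequality $D^+e\le-\lambda e+\ell_x\|\dot u\|$. On any finite horizon, therefore,
$$\|e\|_{L^2}\le\frac{\ell_x}\lambda\|\dot u\|_{L^2}+\frac{e(0)}{\sqrt{2\lambda}}.$$

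Now sample $u$ with a small step $s$. The samples satisfy the hypotheses of Lemma 2 with $\varepsilon=\eta s$, $\theta_0=0$ and $\delta_k=\ell_T\ell_ge(ks)+o(1)$, uniformly on the horizon. Multiplying (12) by $\sqrt s$ and letting $s\to0$ gives
$$\eta^{-1}\|\dot u\|_{L^2}\le(4p+1)\ell_T\ell_g\|e\|_{L^2}+R\sqrt{8(4p+1)/\eta}.$$
Since $\eta(4p+1)L<\lambda$, both $\dot u$ and $e$ belong to $L^2(0,\infty)$. So does $\tilde T(u(t),w)-u(t)$. This function is Lipschitz in $t$, because $\dot u$ is bounded, and hence tends to zero. Compactness of $\mathcal U$ completes the proof. ∎

### F. Proofs of Theorem 3 and Proposition 1

Near the origin, the projection in (17) is inactive. With $\tilde x^k=x(t^{k+1})-u^k$, the loop is the linear system
$$u^{k+1}-u^k=\varepsilon\big[(c\Pi-I)u^k+LJ\tilde x^k\big],\qquad \tilde x^{k+1}=q\,(\tilde x^k-u^{k+1}+u^k).$$
In both examples, $\Pi$ and $J$ have a common eigenvector, with eigenvalues $e^{\mathrm i\omega}$ and $\mathrm i$, and $c=1-\omega^3$. For the ring, $\omega=\pi/N$. For the planar game, the eigenvector is $(1,1)$.

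Put $\gamma=\varepsilon G\le G$ and $\chi=ce^{\mathrm i\omega}-1$. Substitution shows that $1+\varepsilon\xi$ is a closed-loop eigenvalue whenever
$$\xi=\chi\Big(1+\mathrm i\gamma\,\frac{1-q}{1-q+\varepsilon\xi}\Big)^{-1}. \tag{25}$$
For small $\omega$, the right side maps the disc $|\xi|\le2|\chi|$ into itself. On that disc it equals $\chi/(1+\mathrm i\gamma)+O(\gamma\omega^2)$, with constants that depend only on $q$ and $G$. By Brouwer's theorem, (25) has a root with
$$\operatorname{Re}\xi=\frac{\gamma c\sin\omega-(1-c\cos\omega)}{1+\gamma^2}+O(\gamma\omega^2)=\frac{\omega}{1+\gamma^2}\Big(\gamma-\frac\omega2+O(\omega^2+\gamma\omega)\Big).$$

Fix $A>\pi/2$. For all sufficiently small $\omega$, this real part is positive whenever $\gamma\ge A\omega/\pi$. Then $|1+\varepsilon\xi|>1$, and the origin is unstable. For the ring, the condition reads $\varepsilon\ge A/(NG)$, which proves Theorem 3. For the planar game, it holds for any fixed $\varepsilon$ once $\omega$ is small.

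For the controller (16), $\eta\xi$ is an eigenvalue whenever $\xi=\chi\,(1+\mathrm i\eta L/(\lambda+\eta\xi))^{-1}$. The same computation, with $\gamma=\eta L/\lambda$ fixed, gives $\operatorname{Re}\xi>0$ for small $\omega$. ∎
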